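# Learning Vector Autoregressive Models on a Spatial Grid from Randomly Scattered Stations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Environmental processes are often modelled on a grid but recorded only at scattered stations. We ask whether the local dynamics can then be learned at sites that are never observed. We consider a stable Gaussian first-order vector autoregression on a square grid of $n$ sites, with a known stencil and site-dependent coefficients, two of which, at opposite extremes of the stencil, are bounded away from zero. Each site independently carries a noisy station with probability $p$. Under boundedness conditions, and for every $p>0$, we estimate the coefficients at any site far enough from the boundary at the rate $T^{-1/2}$, with constants free of $n$. Here $T$ is the series length, and recovery is up to the unidentifiable units of the unobserved sites. The innovation covariance is unknown and may be any matrix with eigenvalues bounded below. For uncorrelated or nondegenerate Markov innovations, we determine what is needed to recover the whole central part of the grid: order $\sqrt n\log n$ stations and, up to a factor $\log n$, a series of length $n^{\Theta(1/\nu)}$, where $\nu=-\log(1-p)$. Both are sufficient, and both are necessary in the worst case, even when all interior coefficients are positive. The same orders govern exact recovery of the subregions on which the own-lag coefficient is constant, including subregions that contain no station.

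**Some key words:** Coefficient homogeneity; Hidden sites; Identifiability; Irregularly spaced data; Measurement error; Spatiotemporal model.

## 1 Introduction

Dynamical spatiotemporal models describe a field by its evolution on a grid, whereas many environmental records come from gauges, masts or buoys at irregular locations. A standard way to reconcile the two is to assign each station to a grid cell and treat all other cells as missing (Wikle et al., 1998; Cressie and Wikle, 2011). The fitted coefficients are then mapped and interpreted over the whole region, although most of them belong to cells where nothing was ever measured.

The basic model of this kind is a vector autoregression (VAR),

$$
Z_t=AZ_{t-1}+\epsilon_t,\qquad \epsilon_t\overset{\rm i.i.d.}{\sim}\mathcal N_n(0,\Psi),\tag{1}
$$

in which each row of $A$ involves only a few neighbouring sites. Yan, Huang and Genton (2021) let the coefficients be constant on unknown subregions. They proved that an adaptive fused Lasso finds these subregions when the grid is fixed and completely observed. Their discussion leaves open three problems: irregularly spaced data placed on a finer grid, measurement error, and the specification of the edge sites. We treat the three together.

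The difficulty is that a missing site is missing at all times. No regression on its neighbours can be run, and there may be no stencil on the grid that is fully observed. General realization theory determines a state-space model at best up to a change of basis, which mixes the sites and destroys the map.

We show that locality removes this ambiguity, apart from the unit in which each unobserved site is measured. Suppose that two opposite extreme coefficients of the stencil are bounded away from zero, that the boundedness conditions of Section 3.1 hold, and that stations are placed independently with probability $p$. Put $\nu=-\log(1-p)$. For sites away from the boundary we prove the following.

1. **Every positive density suffices.** The coefficients at a given site can be estimated at the rate $T^{-1/2}$, with constants that do not depend on $n$. No symmetry, homogeneity or genericity of $A$ is needed, and $\Psi$ is unknown and unstructured.
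2. **For uncorrelated or nondegenerate Markov innovations, the whole central square is recovered** once $p\ge C\log n/\sqrt n$ and $T\ge Cn^{C/\nu}\log n$.
3. **Both orders are sharp in the worst case.** For the five-point stencil, no method succeeds if $p\le c\log n/\sqrt n$, however long the record, or if $T\le cn^{c/\nu}$.

Thus losing a fixed fraction of the sites, however small, raises the required series length from $\log n$ to a power of $n$. Losing a fixed fraction, however large, costs no more than a power of $n$.

The main idea is to reconstruct an unobserved site twice, once from later readings at stations on its left and once from later readings at stations on its right. Influence travels at finite speed, so the two reconstructions can be confined to half-planes that share only the target site. If they have the same covariance with the past, both must represent that site. This condition can be checked from the data without knowing $A$.

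Section 2 reviews related work. Section 3 gives the model, the estimator and its guarantee. Section 4 gives the lower bounds, and Section 5 applies the results to subregions. Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Literature Review

For complete data, Basu and Michailidis (2015) gave finite-sample theory for sparse VAR models. Donnat et al. (2025) did so for total variation penalties across a graph of separate linear systems. Dalle and De Castro (2021) and Ruwanpathirana et al. (2026) allowed missing values, but their sampling pattern changes with time, so every coordinate is seen repeatedly. For an unstructured transition matrix and unknown initial states, Gong (2026) showed that covering all coordinates is necessary.

Components that are never observed have been studied under other restrictions. Jalali and Sanghavi (2012) assumed a few latent series that each act on many observed ones. Geiger et al. (2015) allowed at most as many hidden as observed components. They identified parts of $A$ under non-Gaussian noise, or up to finitely many possibilities in the absence of feedback. Salehkaleybar et al. (2018) recovered the support of certain acyclic latent networks. Hendrickx et al. (2019) characterized generic identifiability when known signals excite all nodes. In our setting the noise is Gaussian and unobserved, feedback is everywhere, and almost all sites may be hidden.

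The closest results concern symmetric systems that can be probed. Burgarth and Maruyama (2009) and van Waarde et al. (2018) identified all couplings from a zero forcing set. This is a set from which the graph can be uncovered one vertex at a time, each new vertex being the only unknown neighbour of a known one. One full side of a grid is an example. Blåsten et al. (2023) solved a related inverse spectral problem for graph Laplacians. These results use exact data and specially placed sensors. Zero forcing does not apply at our densities: by Lemma 3.1 of Curtis et al. (2022), a random set with $p=o(n^{-1/4})$ is a zero forcing set of the grid with probability tending to zero. Tsiamis and Pappas (2021) showed that some linear systems need exponentially long records. We know of no earlier result that recovers the coefficients at hidden sites of a lattice VAR from sparse random stations, or that determines the cost of doing so.

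Several ingredients of our proofs are borrowed.

- The covariance between future and past is the basic object of stochastic realization (Akaike, 1974).
- Locating a point by intersecting domains of influence comes from the boundary control method (Belishev, 2007).
- The first half of Lemma 1 is a quantitative form of Karger's (1998) argument for sampling from disjoint bases. The second half uses diminishing returns of the log determinant, familiar in sensor placement (Krause et al., 2008), and a sampling inequality for submodular functions (Feige et al., 2011).
- The union bound over vertices of a random polytope follows Clarkson (1995).
- Design B in Section 4 uses the free parameter in the factorization of a Jacobi matrix (Gesztesy and Teschl, 1996).

## 3 Methodology

### 3.1 The Spatial VAR(1) Model Observed at Stations

Let $D=\{1,\dots,m\}^2$ and $n=m^2$. Distances are in the maximum norm, and $\mathcal B(s,r)$ is the box of radius $r$ about $s$. The stencil $\mathcal U\subset\mathbb Z^2$ is a known set of $K$ vectors containing $0$, and $\rho=\max_{u\in\mathcal U}|u|$. Model (1) reads

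$$
Z_t(s)=\sum_{u\in\mathcal U}\alpha_u(s)Z_{t-1}(s+u)+\epsilon_t(s),
$$

where terms outside $D$ are omitted. A site is *inner* if $s+\mathcal U\subset D$.

The set $S$ of stations contains each site independently with probability $p\in(0,1)$, independently of the process. We observe $S$ and

$$
Y_t(s)=Z_t(s)+\zeta_t(s),\qquad s\in S,\quad t=1,\dots,T.
$$

The measurement errors $\zeta_t$ are i.i.d. $\mathcal N_n(0,\Theta)$ and independent of $(Z,S)$. The matrices $A$, $\Psi$ and $\Theta$ are unknown, and $\Theta=0$ is allowed.

Fix $b\in(0,1)$ and a linear map $\xi:\mathbb Z^2\to\mathbb Z$. We call $\xi(s)$ the *abscissa* of $s$.

**(C1)** On $\mathcal U$, $\xi$ has a unique maximizer $u_+\neq0$ and a unique minimizer $u_-\ne0$. At inner sites $|\alpha_{u_\pm}(s)|\ge b$, and at all sites $|\alpha_u(s)|\le1/b$.

**(C2)** $A$ has spectral radius below one, $Z$ is stationary, and $\Psi\succeq bI$. For every $s$, we have $\sum_{k\in\mathbb Z}|\operatorname{Cov}\{Z_k(s),Z_0(s)\}|\le1/b$ and $\Theta(s,s)\le1/b$.

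For the five-point stencil, (C1) asks only that the east and west coefficients, or the north and south ones, stay away from zero. For the nine-point stencil it concerns two opposite corners. The coefficients at edge sites are unrestricted beyond (C2) and the bound $1/b$, so the AR(1) boundary of Yan et al. (2021) is included.

Our sharpest bounds use a further condition on $\Omega=\Psi^{-1}$.

**(C3)** There is a finite set $\mathcal V\subset\mathbb Z^2$, on which $\xi$ has a unique maximizer $u_0$, such that $\Omega(s,s+u)=0$ for $u\notin\mathcal V$, and $|\Omega(s,s+u_0)|\ge b$ whenever both sites are in $D$.

Under (C2), every diagonal $\Psi$ satisfies (C3) with $\mathcal V=\{0\}$. This is the specification in the wind analysis of Yan et al. (2021). Condition (C3) also covers conditional autoregressions with a nonvanishing extreme coefficient. Throughout, $C$ and $c$ denote positive constants that depend only on $b$, $\mathcal U$, $\xi$ and, under (C3), $\mathcal V$.

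One ambiguity is unavoidable. Multiply each unobserved series $Z_t(s)$ by a number $\kappa_s\neq0$, and put $\kappa_s=1$ on $S$. The data are unchanged, while $\alpha_u(s)$ becomes $\kappa_s\alpha_u(s)/\kappa_{s+u}$. We estimate $A$ up to this choice of units. The own-lag coefficients $\alpha_0(s)$ do not depend on the choice. Neither do products of coefficients around a cycle or along a path between two stations.

### 3.2 Parameter Estimation by Matching Left and Right Filters

A *filter* is a finite array $q=(q_{jk})$ indexed by stations $j$ and leads $k\ge0$. With $e_j$ the unit vector at $j$, put

$$
q[Y]=\sum_{j,k}q_{jk}Y_k(j),\qquad \pi q=\sum_{j,k}q_{jk}(A')^ke_j .
$$

Then $q[Y]$ equals $(\pi q)'Z_0$ plus later innovations and measurement errors. Raising every lead by one gives a filter $\sigma q$ with $\pi\sigma q=A'\pi q$.

Write $x\preceq s$ if $x=s$ or $\xi(x)<\xi(s)$. Fix a radius $R$, and consider filters supported on pairs $(j,k)$ with $j\in S\cap\mathcal B(s,R)$, $j\ne s$ and $k\le R$. Such a filter is a *left filter at $s$* if $j+ku_+\preceq s$ on its support. It is a *right filter at $s$* if $s\preceq j+ku_-$ on its support. Every site $x$ in the support of $(A')^ke_j$ satisfies $j+ku_-\preceq x\preceq j+ku_+$. Hence, for a left filter $q$ and a right filter $\tilde q$ at $s$,

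$$
\operatorname{supp}(\pi q)\cap\operatorname{supp}(\pi\tilde q)\subset\{s\},\tag{2}
$$

whatever the coefficients are.

We use past readings as instruments. Fix a second radius $R'$ and let $\Gamma=\operatorname{Var}(Z_0)$. For $i\in S\cap\mathcal B(s,R')$ and $1\le l\le R'$, define

$$
(\mathcal C_sv)(i,l)=\operatorname{Cov}\{v'Z_0,Y_{-l}(i)\}=\{\Gamma(A')^lv\}(i),\qquad
(H_sq)(i,l)=\operatorname{Cov}\{q[Y],Y_{-l}(i)\}.
$$

Innovations and errors from time $0$ onwards are independent of the instruments, so

$$
H_sq=\mathcal C_s\pi q.\tag{3}
$$

The entries of $H_s$ are lagged covariances between stations. We obtain $\hat H_s$ by replacing each $\operatorname{Cov}\{Y_k(j),Y_0(i)\}$ with $(T-k)^{-1}\sum_{t=1}^{T-k}Y_{t+k}(j)Y_t(i)$.

Let $W\subset D$ be the set of sites of interest. Besides $R$ and $R'$, the algorithm uses a norm bound $M$ and a tolerance $\eta$.

> **Algorithm**
>
> **Step I: Reconstruction of sites.** For each $s\in W+\mathcal U$, choose a left filter $q_s$ and a right filter $\tilde q_s$ at $s$, each of $\ell_1$ norm at most $M$, as follows.
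>
> (a) If $s\notin S$, maximize $\|\hat H_sq_s\|_\infty$ subject to $\|\hat H_s(q_s-\tilde q_s)\|_\infty\le2M\eta$.
>
> (b) If $s\in S$, let $\iota$ be the filter with $\iota[Y]=Y_0(s)$. Take any pair for which $\|\hat H_s(q_s-\iota)\|_\infty$ and $\|\hat H_s(\tilde q_s-\iota)\|_\infty$ are at most $2M\eta$.
>
> **Step II: Coefficients.** For each $h\in W$, let $(\hat\alpha_u(h))_{u\in\mathcal U}$ minimize
> $$\Big\|\hat H_h\Big(\sigma q_h-\sum_u\beta_uq_{h+u}\Big)\Big\|_\infty\quad\text{over }\|\beta\|_\infty\le M^6.$$
>
> **Step III: Variances, when $\Psi$ and $\Theta$ are diagonal.** For each pair $x,y\in h+\mathcal U$, ordered so that $\xi(x)\le\xi(y)$, let $\hat\Gamma(x,y)=\hat\Gamma(y,x)$ be the plug-in estimate of $\operatorname{Cov}(q_x[Y],\tilde q_y[Y])$. Put
> $$\hat\psi(h)=\hat\Gamma(h,h)-\sum_{u,u'}\hat\alpha_u(h)\hat\alpha_{u'}(h)\hat\Gamma(h+u,h+u').$$

Step I(a) is one linear program per instrument. Steps I(b) and II are single linear programs. If a program is infeasible, the algorithm returns zero.

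For $0<\delta\le1/2$, define

$$
\ell=1+\frac1\nu\log\frac{|W|}{p\delta},\qquad
\Lambda=\begin{cases}\ell&\text{under (C1)–(C3)},\\ p^{-1}\ell^2\log(2\ell)&\text{under (C1)–(C2) only.}\end{cases}
$$

**Theorem 1.** *There is a constant $C$ with the following property. Let $0<\varepsilon\le1/2$. Suppose that every site of $W$ is at distance at least $C\Lambda$ from the boundary of $D$, and that*

$$
T\ge e^{C\Lambda}\,\varepsilon^{-2}\log(|W|/\delta).
$$

*There are tuning values $R,R'\le C\Lambda$, $M\le e^{C\Lambda}$ and $\eta=\varepsilon M^{-14}$, the same for all models satisfying the conditions, for which the following holds with probability at least $1-\delta$ over the stations and the data. For some nonzero numbers $\kappa_s$, equal to one at stations,*

$$
\max_{h\in W,\;u\in\mathcal U}\Big|\frac{\kappa_{h+u}}{\kappa_h}\hat\alpha_u(h)-\alpha_u(h)\Big|\le\varepsilon .\tag{4}
$$

*If $\Psi$ and $\Theta$ are diagonal, then also $\max_{h\in W}|\hat\psi(h)/\kappa_h^2-\Psi(h,h)|\le\varepsilon$.*

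For a single site, $\Lambda$ depends only on $p$ and $\delta$. The error is then of order $T^{-1/2}$ whatever the size of the grid.

For the whole map, let $W_0$ be the *central square* of sites at distance at least $m/4$ from the boundary, and take $\delta=1/n$. Under (C1)–(C3), the theorem applies to $W_0$ when

$$
p\ge C\,\frac{\log n}{\sqrt n}\qquad\text{and}\qquad T\ge C\,n^{C/\nu}\,\varepsilon^{-2}\log n .\tag{5}
$$

Without (C3), for fixed $p$ and large $n$, it applies when $T\ge\varepsilon^{-2}\exp\{C_p(\log n)^2\log\log n\}$, where $C_p$ also depends on $p$.

### 3.3 Extensions

The proof uses the layout only through two properties, (P1) and (P2) in the Appendix, and both persist when stations are added. Theorem 1 therefore also holds when sites are included independently with unequal probabilities, each at least $p$.

The estimator reads only stations within distance $C\Lambda$ of $W$. Hence $D$ may be far larger than the monitored region, and no model has to be fitted at the edge of that region. Gaussianity is used only for the concentration of sample covariances.

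## 4 Lower Bounds

### 4.1 Two Designs

We use the five-point stencil with $\Psi=I$ and $\Theta=0$, both known. The matrix $A$ is symmetric, so it is specified by its diagonal and one weight per grid edge. Each design has a collection of disjoint *lines*. Each line has a *centre* in $W_0$ and carries an unknown bit $\theta$.

**Design A: two subregions.** Horizontal edges have weight $1/4$ and vertical edges have weight $0$. The coefficient $\alpha_0$ is $1/4$ to the left of the middle column and $0$ to its right. The lines are the rows that meet $W_0$, with centres on the middle column. At a centre $\alpha_0=\theta/4$, and elsewhere on that column $\alpha_0=0$.

**Design B: positive coefficients.** Start with all edge weights and all $\alpha_0(s)$ equal to $1/10$. As centres take every second site $h_0$ of the middle row for which $h_0$ and $h_0+(1,0)$ lie in $W_0$. The line through $h_0$ consists of the sites $h_i=h_0+(i,i)$ in $D$.

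Give the west and south edges of $h_i$ the weight $\sqrt{x_i}/10$, and its east and north edges the weight $\sqrt{y_i}/10$. Set $(y_0,x_1)=(2,2)$ if $\theta=0$, and $(y_0,x_1)=(5/2,3/2)$ if $\theta=1$. The remaining values are determined by

$$
x_iy_i=2\quad(\text{all }i),\qquad y_i+x_{i+1}=3\quad(i\ne0).
$$

Finally, reset $x_i=0$ at the first site of the line and $y_i=0$ at the last. This affects only edges that join two boundary sites.

The sequences $x_1,x_2,\dots$ and $y_0,y_{-1},\dots$ are orbits of $t\mapsto3-2/t$. On $[3/2,5/2]$ this map multiplies the distance to $2$ by at most $2/3$. So every coefficient at an inner site lies in $[1/16,1/6]$, and changing $\theta$ changes the weights at $h_i$ by $O\{(2/3)^{|i|}\}$.

In both designs the absolute row sums of $A$ are at most $3/4$, and (C1)–(C3) hold with $b=1/16$.

### 4.2 Results

**Theorem 2.** *There are absolute constants $c>0$ and $m_0$ such that the following holds for $m\ge m_0$. Suppose that*

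$$
p\le\frac{\log n}{8\sqrt n}\qquad\text{or}\qquad T\le c\,n^{1/(14\nu)} .
$$

*(a) For every procedure, there is a model in Design A under which it assigns some site of $W_0$ to the wrong subregion with probability at least $1/3$.*

*(b) For every estimator of the products $A(s,s')A(s',s)$ over adjacent $s,s'\in W_0$, there is a model in Design B under which its maximal error exceeds $1/500$ with probability at least $1/3$.*

The quantities in (a) and (b) do not depend on the units $\kappa_s$, so an estimator satisfying (4) with small $\varepsilon$ recovers both. The first condition in (5) is therefore sharp up to a constant factor. The second is sharp up to the constant in the exponent and the factor $\log n$.

Design B shows that the cost is not explained by the distance to the nearest station. Its proof remains valid when every site off the lines is observed, in which case each hidden site has only stations as neighbours.

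## 5 Application to the Recovery of Subregions

Say that the map $\alpha_u(\cdot)$ has *jumps of size $\Delta\in(0,1]$* if its values at any two adjacent sites are either equal or at least $\Delta$ apart. Its *subregions* in $W_0$ are the connected components obtained by joining adjacent sites with equal values. Given an estimated map, we join adjacent sites whose estimates differ by less than $\Delta/2$.

**Corollary 3.** *Assume (C1)–(C3), and let (5) hold with $\varepsilon=\Delta$ and a sufficiently large $C$. With probability at least $1-2/n$:*

*(a) If $\alpha_0(\cdot)$ has jumps of size $\Delta$, its subregions in $W_0$ are recovered exactly.*

*(b) Suppose also that $\Psi=\psi I$ with $\psi$ unknown, that $\Theta$ is diagonal, and that $\alpha_{u_+}\ge b$ at inner sites. Then all $K$ coefficient maps are estimated on $W_0$ to within $\Delta/5$, with no ambiguity of units. The subregions of every map with jumps of size $\Delta$ are recovered exactly.*

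No condition is placed on the number, size or shape of the subregions. A subregion may be a single unobserved site. By Theorem 2(a), the orders in (5) are already needed when there are only two large subregions. Homogeneity therefore does not reduce the worst-case cost of locating their boundary exactly.

## 6 Discussion

Treating station data as a grid with missing values is justified, under (C1) and (C2), in the sense that the coefficients at the missing interior sites can be estimated up to their units. Under (C3), we have found the worst-case order of the number of random stations, and of the exponent in the series length.

There are several limitations. The constants are large and the tuning uses $b$. We have not studied the algorithm numerically. The constants in the upper and lower exponents do not match. Sites near the boundary are not covered, nor are one-sided stencils. The stations must be placed independently of the coefficients, which excludes preferential sampling. We recover $\Psi$ only when $\Psi$ and $\Theta$ are diagonal.

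For unstructured $\Psi$ and fixed $p$, our bound on $T$ for the whole map is quasi-polynomial in $n$, while the lower bound is polynomial. Closing this gap is open.

## Appendix

### A sampling lemma for lattice recurrences

Fix a finite set of *steps* $(u,k)\in\mathbb Z^2\times\mathbb Z$ with $1\le-\xi(u)\le g$. Consider a recurrence

$$
f(s,t)=\sum_{(u,k)}a_{u,k}(s)\,f(s+u,t+k)\tag{6}
$$

with bounded nonrandom coefficients. Fix a target $(h,t_0)$ and let $E_0=\{(h,t_0)\}$. For $r\ge1$, let the *layer* $E_r$ consist of the points $(s,t)$ that can be reached from the target by steps and satisfy $(r-1)g<\xi(h-s)\le rg$. Different layers involve disjoint sets of sites, and points of $E_r$ are reached in at most $rg$ steps.

Let $L\ge1$, and suppose that the sites of $E_0,\dots,E_{2L}$ lie in $D$. A *solution* is a function on these layers that satisfies (6) on $E_0,\dots,E_{2L-1}$. Let $\|f\|_S$ be the maximum of $|f(s,t)|$ over the points of $E_1,\dots,E_{2L}$ with $s\in S$.

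**Lemma 1.** *With probability at least $1-CL^5(1-p)^L$, every solution satisfies $|f(h,t_0)|\le e^{CL}\|f\|_S$. Here $C$ depends only on the steps and the bound on the coefficients.*

*Proof.* Let $f_r$ be the restriction of $f$ to $E_r$. Each layer has at most $N=CL^3$ points. Substituting (6) into itself at most $g$ times gives $f_{r-1}=F_rf_r$. The matrix $F_r$ has bounded entries and boundedly many nonzero entries in each row and column. Its $\ell_\infty$ and $\ell_2$ operator norms are therefore at most a constant $\gamma\ge1$. We reveal the stations layer by layer, starting from $E_{2L}$.

*Stage 1: a crude bound on $f_L$.* For $r=2L,\dots,L$ we construct subspaces $V_r\subset\mathbb R^{E_r}$, depending only on the stations in layers beyond $r$, such that every solution satisfies

$$
\operatorname{dist}_\infty(f_r,V_r)\le M_r\|f\|_S,\qquad M_r=(3N\gamma)^{2L-r}.
$$

Take $V_{2L}=\mathbb R^{E_{2L}}$. Given $V_r$, choose a set $J$ of $\dim V_r$ coordinates that maximizes the absolute value of the corresponding minor of a basis matrix. By Cramer's rule, $V_r$ has a basis $(v_i)_{i\in J}$ with $v_i(j)=1_{\{i=j\}}$ for $j\in J$ and $\|v_i\|_\infty\le1$.

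Write $f_r=\sum_{i\in J}t_iv_i+w$ with $\|w\|_\infty\le M_r\|f\|_S$. If the site of $i$ is a station, then $|t_i|\le2M_r\|f\|_S$. So $f_r$ is within $3NM_r\|f\|_S$ of the span of those $v_i$ whose site is not a station. Let $V_{r-1}$ be the image of this span under $F_r$.

The set $J$ is independent of the stations in layer $r$, so $\mathbb E\dim V_{r-1}\le(1-p)\,\mathbb E\dim V_r$. Hence, except with probability $N(1-p)^L$, we have $V_L=\{0\}$ and

$$
\|f_L\|_\infty\le M_L\|f\|_S.\tag{7}
$$

*Stage 2: improving $M_L$ to $e^{CL}$.* Let $P_r$ be the projection onto the station coordinates of $E_r$. For $x\in\mathbb R^{E_L}$, put $z_L=x$ and $z_{r-1}=\gamma^{-1}F_r(I-P_r)z_r$. Define quadratic forms in $x$ and a potential by

$$
Q_r=\|z_r\|_2^2,\qquad G_r=M_L^{-2}\|x\|_2^2+\sum_{i=r+1}^L\|P_iz_i\|_2^2,\qquad
\Phi_r=\log\det(G_r+Q_r)-\log\det G_r .
$$

These depend only on the stations in layers beyond $r$. Since $\|z_{r-1}\|_2\le\|(I-P_r)z_r\|_2$, we have $G_{r-1}+Q_{r-1}\preceq G_r+Q_r$ as quadratic forms. Thus

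$$
\Phi_{r-1}\le\Phi_r-(\log\det G_{r-1}-\log\det G_r).\tag{8}
$$

The form $Q_r$ is a sum of nonnegative forms, one for each site of layer $r$. The form $G_{r-1}$ is obtained from $G_r$ by adding each of them independently with probability $p$. Add them in a fixed order. For a nonnegative form $Q$, the increment $\log\det(G+Q)-\log\det G$ decreases as $G$ increases. So the increment due to a station is at least what it would be if all earlier sites had been added. The latter increments, summed over all sites, equal $\Phi_r$. The bracket in (8) therefore has conditional expectation at least $p\Phi_r$, and

$$
\mathbb E\Phi_0\le(1-p)^L\Phi_L\le(1-p)^LN\log(1+M_L^2)\le CL^5(1-p)^L .
$$

By Markov's inequality, except with probability $CL^5(1-p)^L$ we have $\Phi_0\le\log2$, and hence $Q_0\le G_0$ at every $x$.

Now take $x=f_L$ and $y_r=\gamma^{L-r}z_r$. Then

$$
f_{r-1}-y_{r-1}=F_r\{P_rf_r+(I-P_r)(f_r-y_r)\}.
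$$

By induction $\|f_r-y_r\|_\infty\le\gamma^{L-r}\|f\|_S$, and so $\|P_rz_r\|_\infty\le2\|f\|_S$ for $r\ge1$. With (7), this gives $z_0^2\le G_0\le5NL\|f\|_S^2$. Therefore $|f(h,t_0)|\le\gamma^L(1+\sqrt{5NL})\|f\|_S$. $\square$

### Polynomials in the transition matrix

For a polynomial $\chi$, let $\|\chi\|_1$ be the sum of the absolute values of its coefficients.

**Lemma 2.** *Assume (C1). Let $v$ be supported in $\mathcal B(h,r)$ with $r\ge1$, and let $\chi$ have degree at most $\tau$. If $\mathcal B(h,r+\rho\tau)$ consists of inner sites, then*

$$
\|\chi(A')v\|_1\ge e^{-C(r+\tau)}\|\chi\|_1\|v\|_1 .
$$

*Proof.* The $\ell_1$ operator norm of $A'$ is at most $a=K/b$. Factor $\chi$ over $\mathbb C$ as

$$
\chi(\lambda)=\chi_0\prod_{|\lambda_i|\le2a}(\lambda-\lambda_i)\prod_{|\lambda_i|>2a}(1-\lambda/\lambda_i).
$$

Then $\|\chi\|_1\le|\chi_0|(1+2a)^\tau$. Each factor of the second kind satisfies $\|(I-A'/\lambda_i)w\|_1\ge\|w\|_1/2$.

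Let $\lambda_1,\dots,\lambda_d$ be the roots of the first kind. Put $w_0=v$ and $w_{k+1}=(A'-\lambda_{k+1}I)w_k$. Evaluating this relation at $s+u_+$ gives

$$
\alpha_{u_+}(s)w_k(s)=w_{k+1}(s+u_+)+\lambda_{k+1}w_k(s+u_+)-\sum_{u\ne u_+}\alpha_u(s+u_+-u)\,w_k(s+u_+-u).
$$

Every site on the right has a larger abscissa than $s$. Let $\mu(x)$ be the maximum of $\|w_d\|_\infty$ and of all $|w_k(s)|$ with $k<d$ and $\xi(s)\ge x$. Then $\mu(x)\le C\mu(x+1)$. The supports of the $w_k$ cover at most $C(r+\tau)$ consecutive abscissae, so $\|v\|_\infty\le e^{C(r+\tau)}\|w_d\|_\infty$. Since $\|v\|_1\le(2r+1)^2\|v\|_\infty$, the lemma follows. $\square$

### Two properties of a random layout

**Lemma 3.** *In the setting of Theorem 1, one can choose $R,R'\le C\Lambda$ and $M\le e^{C\Lambda}$ such that, with probability at least $1-\delta/2$, the following hold for all $s\in W+\mathcal U$.*

**(P1)** *There are a left filter $q$ and a right filter $\tilde q$ at $s$, of $\ell_1$ norm at most $M$, with $\pi q=\pi\tilde q=e_s$.*

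**(P2)** *Every $v$ supported in $\mathcal B(s,4\rho R)$ satisfies $\|v\|_1\le M\|\mathcal C_sv\|_\infty$.*

*Proof.* Take $L=\lceil C_0\ell\rceil$. We shall apply Lemma 1 to at most $C|W|L^2$ targets. Since $\nu\ge p$, we have $L^7e^{-\nu L/2}\le Cp^{-7}$. The total failure probability of these applications is thus at most

$$
C|W|L^7e^{-\nu L}\le C|W|p^{-7}(p\delta/|W|)^{C_0/2}\le\delta/4
$$

for large $C_0$. All sites used below lie within $C\Lambda$ of $W$, so they are inner.

*Proof of (P1).* For $z\in\mathbb R^n$, the function $f(x,k)=(A^kz)(x)$ satisfies

$$
\alpha_{u_+}(x-u_+)f(x,k)=f(x-u_+,k+1)-\sum_{u\ne u_+}\alpha_u(x-u_+)f(x-u_++u,k).
$$

By (C1), this is a recurrence of the form (6), with steps $(-u_+,1)$ and $(u-u_+,0)$ for $u\ne u_+$. Every point $(j,k)$ reached from $(s,0)$ in at least one step has $j\ne s$ and $j+ku_+\preceq s$. Take $R$ to be a constant multiple of $L$ that covers all $2L$ layers. Lemma 1 then gives

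$$
|z(s)|\le e^{CL}\max_{(j,k)}|(A^kz)(j)|\qquad\text{for all }z,
$$

where the maximum is over the pairs allowed in a left filter at $s$. By the Hahn–Banach theorem, there is a left filter with $\|q\|_1\le e^{CL}$ and $z(s)=\sum q_{jk}(A^kz)(j)$ for all $z$. This says that $\pi q=e_s$. Replacing $\xi$ by $-\xi$ gives the right filter.

*Proof of (P2) under (C3).* Put $w_k=(A')^kv$ and $f_k=\Gamma w_k$. From $\Gamma=A\Gamma A'+\Psi$ we obtain

$$
w_k=\Omega(f_k-Af_{k+1}).\tag{9}
$$

Substituting (9) into $w_k=A'w_{k-1}$ gives, for $k\ge1$,

$$
(\Omega+A'\Omega A)f_k=\Omega Af_{k+1}+A'\Omega f_{k-1}.\tag{10}
$$

In row $x$ of (10), the unique site of largest abscissa is $x+u_++u_0-u_-$. It occurs only in $A'\Omega A$, because $\xi(u_+)>0>\xi(u_-)$. With $y=x-u_-$, its coefficient is

$$
\alpha_{u_-}(y)\,\Omega(y,y+u_0)\,\alpha_{u_+}(y+u_0),
$$

which has modulus at least $b^3$. The entries of $\Omega$ are at most $1/b$ in modulus. Solving for this term therefore turns (10) into a recurrence (6) for $f(x,k)=f_k(x)$. Its time steps are in $\{-1,0,1\}$, and its coefficients do not depend on $v$.

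Let $g$ be the step bound of this recurrence, and put $k_0=2gL+1$. Apply Lemma 1 at $(x,k_0)$ and $(x,k_0+1)$ for all $x\in\mathcal B(s,4\rho R+\rho k_0)+\mathcal V+\mathcal U$. All times in the layers are at least one. So, for $R'$ a large multiple of $L$, the station values of $f$ on these layers are coordinates of $\mathcal C_sv$. Then (9) gives $\|w_{k_0}\|_1\le e^{CL}\|\mathcal C_sv\|_\infty$. Lemma 2 with $\chi(\lambda)=\lambda^{k_0}$ gives $\|v\|_1\le e^{CL}\|w_{k_0}\|_1$, which proves (P2).

*Proof of (P2) without (C3).* Let $\tau=\lceil C_1\Lambda\rceil\ge R$, $R'=4\rho R+\rho\tau$ and $\mathcal B'=\mathcal B(s,R')$. Let $d\le CL^2$ be the number of sites in $\mathcal B(s,4\rho R)$. For $v$ supported in that box, call a site $j\in\mathcal B'$ *active* if

$$
\max_{1\le k\le\tau}|\{\Gamma(A')^kv\}(j)|>\vartheta,\qquad\vartheta=e^{-C_2\tau}.
$$

We claim that, for large $C_2$, every such $v$ with $\|v\|_\infty=1$ has at least $\tau$ active sites. Otherwise there is $t\in\mathbb R^\tau$ with $\|t\|_1=1$ such that, for $w=\sum_kt_k(A')^kv$, the vector $\Gamma w$ vanishes at all active sites. Then $|\Gamma w|\le\vartheta$ on $\mathcal B'$, which contains the support of $w$. Since $\Gamma\succeq\Psi\succeq bI$,

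$$
b\|w\|_1^2/|\mathcal B'|\le w'\Gamma w\le\vartheta\|w\|_1 .
$$

This contradicts the bound $\|w\|_1\ge e^{-C\tau}$ from Lemma 2, and proves the claim.

Now consider the polytope of vectors $v$ with $\|v\|_\infty\le1$ and no active station. If it contains a point of norm one, it has a vertex of norm one. A vertex solves $d$ linearly independent equations from the nonrandom list

$$
v(x)=\pm1,\qquad \{\Gamma(A')^kv\}(j)=\pm\vartheta\quad(j\in\mathcal B',\ 1\le k\le\tau).
$$

There are thus at most $(C\tau^3)^d$ candidates, and they do not depend on $S$. By the claim, a candidate of norm one lies in the polytope with probability at most $e^{-\nu\tau}$. Summing over $s$, the failure probability is at most $K|W|(C\tau^3)^de^{-\nu\tau}$.

Since $1/p\le C\ell$, we have $\tau\le CC_1\ell^4$. For large $C_1$, it follows that $\nu\tau/2\ge C_1\ell^2\log(2\ell)/2\ge d\log(C\tau^3)$. Also $\nu\tau/2\ge cC_1\nu\ell\ge\log(4K|W|/\delta)$. The failure probability is therefore at most $\delta/4$. Outside this event, $\|v\|_1\le d\vartheta^{-1}\|\mathcal C_sv\|_\infty$ for all $v$. $\square$

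### Proof of Theorem 1

Properties (P1) and (P2) persist when $M$ is increased, so we may assume that $M$ exceeds any given constant.

*Sample covariances.* The algorithm uses at most $C|W|\Lambda^5$ sample covariances, with lags $k\le C\Lambda\le T/2$. By (C2), the Gaussian vectors $\{Y_{t+k}(j)\pm Y_t(i)\}_{t\le T-k}$ have covariance matrices of norm at most $8/b$. Their squared lengths are thus sums of independent $\chi^2_1$ variables with weights at most $8/b$. By polarization and Bernstein's inequality, each sample covariance has error above $\eta$ with probability at most $4e^{-cT\eta^2}$. By the assumption on $T$, all errors are at most $\eta$ with probability at least $1-\delta/2$.

We work on this event and on that of Lemma 3. The rest of the proof is deterministic. It uses (3) and the bounds

$$
\|(\hat H_s-H_s)q\|_\infty\le\eta\|q\|_1,\qquad\|H_sq\|_\infty\le\|q\|_1/b,\qquad\|\mathcal C_sv\|_\infty\le\|v\|_1/b .
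$$

*Step I.* We show that there are numbers $\kappa_s$, equal to one at stations, with

$$
\|\pi q_s-\kappa_se_s\|_1\le4M^2\eta,\qquad\|\pi\tilde q_s-\kappa_se_s\|_1\le4M^2\eta,\qquad M^{-2}\le|\kappa_s|\le M^3.\tag{11}
$$

The pair in (P1) is feasible in both cases of Step I. If $s\in S$, then $\|H_s(q_s-\iota)\|_\infty\le4M\eta$, and likewise for $\tilde q_s$. So (P2) gives (11) with $\kappa_s=1$.

If $s\notin S$, the same argument gives $\|\pi q_s-\pi\tilde q_s\|_1\le4M^2\eta$. By (2), no cancellation can occur in this difference except at $s$. The first two bounds in (11) follow with $\kappa_s=(\pi q_s)(s)$. By (P2),

$$
|\kappa_s|\le M\|H_sq_s\|_\infty\le M^2/b\le M^3 .
$$

The pair in (P1) has objective at least $\|\mathcal C_se_s\|_\infty-M\eta\ge M^{-1}-M\eta$. Hence $\|\mathcal C_s\pi q_s\|_\infty\ge M^{-1}-2M\eta$, and

$$
|\kappa_s|\ge b(M^{-1}-2M\eta)-4M^2\eta\ge M^{-2}.
$$

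*Step II.* For $\|\beta\|_\infty\le M^6$, put

$$
r(\beta)=\sigma q_h-\sum_u\beta_uq_{h+u},\qquad v(\beta)=\sum_u\{\kappa_h\alpha_u(h)-\beta_u\kappa_{h+u}\}e_{h+u}.
$$

Then $\|r(\beta)\|_1\le M^8$, and $\pi r(\beta)$ is supported in $\mathcal B(h,4\rho R)$. Since $A'e_h=\sum_u\alpha_u(h)e_{h+u}$, (11) gives $\|\pi r(\beta)-v(\beta)\|_1\le M^9\eta$.

The choice $\beta_u=\kappa_h\alpha_u(h)/\kappa_{h+u}$ is admissible by (11) and makes $v(\beta)=0$. The minimum in Step II is thus at most $M^8\eta+M^9\eta/b$. For the minimizer $\hat\alpha$, (P2) now gives

$$
\|v(\hat\alpha)\|_1\le M(2M^8\eta+M^9\eta/b)+M^9\eta\le M^{11}\eta .
$$

Dividing by $|\kappa_h|$ bounds the left side of (4) by $M^{13}\eta\le\varepsilon$.

*Step III.* We have

$$
q_x[Y]=(\pi q_x)'Z_0+\sum_{j,k}(q_x)_{jk}\Big\{\zeta_k(j)+\sum_{t=1}^k(A^{k-t}\epsilon_t)(j)\Big\}.
$$

Because $q_x$ is a left filter, the sum involves only innovations and errors at sites with abscissa below $\xi(x)$. The corresponding sum for $\tilde q_y$ involves only sites with abscissa above $\xi(y)$. If $\Psi$ and $\Theta$ are diagonal and $\xi(x)\le\xi(y)$, the two sums are independent of each other and of $Z_0$. Hence

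$$
\operatorname{Cov}(q_x[Y],\tilde q_y[Y])=(\pi q_x)'\Gamma(\pi\tilde q_y).
$$

Its plug-in estimate has error at most $M^2\eta$. By (11), $|\hat\Gamma(x,y)/(\kappa_x\kappa_y)-\Gamma(x,y)|\le M^7\eta$.

Finally, $\Psi(h,h)=\Gamma(h,h)-\sum_{u,u'}\alpha_u(h)\alpha_{u'}(h)\Gamma(h+u,h+u')$. The quantity $\hat\psi(h)/\kappa_h^2$ is the same polynomial evaluated at the rescaled estimates. Its error is therefore at most $CM^{13}\eta\le\varepsilon$. $\square$

### Proof of Theorem 2

Let $G(z)=(zI-A)^{-1}$ for $|z|=1$. Its singular values lie in $[4/7,4]$. If $P$ restricts to a set of sites, the series $PZ_t$ has spectral density proportional to $f=PGG^*P'$.

For two of our models, let $\Sigma_0$ and $\Sigma_1$ be the covariance matrices of $(PZ_1,\dots,PZ_T)$. Both are at least $(4/7)^2I$. By Parseval's identity, $\|\Sigma_0-\Sigma_1\|_F^2\le T\sup_z\|f_0-f_1\|_F^2$. The symmetrized Kullback–Leibler divergence equals $\frac12\operatorname{tr}\{\Sigma_0^{-1}(\Sigma_0-\Sigma_1)\Sigma_1^{-1}(\Sigma_0-\Sigma_1)\}$. By Pinsker's inequality, the total variation distance is at most

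$$
C\sqrt T\,\sup_z\|f_0(z)-f_1(z)\|_F.\tag{12}
$$

**Claim.** *Suppose that a line has no station within distance $r$ of its centre, where $0\le r\le\infty$. Then changing its bit changes the law of the data by at most $C\sqrt T(3/4)^r$ in total variation.*

In Design A, let $h$ be the centre and let $P$ restrict to $S$. Then $G_1-G_0=\frac14G_1e_he_h'G_0$. The rows do not interact, so $PA^ke_h=0$ for $k\le r$. Hence $\|PG_1e_h\|_2\le\sum_{k>r}(3/4)^k$, and (12) proves the claim.

In Design B, let $\mathcal H$ be the set of sites $h_i$ of the line with $|i|\le r$. Let $P$ restrict to its complement $O$, which contains $S$. No two sites of $\mathcal H$ are adjacent, so $A_{\mathcal{HH}}=I/10$. With $B=A_{O\mathcal H}$, block inversion gives

$$
G_{OO}=\Big(zI-A_{OO}-\frac{BB'}{z-1/10}\Big)^{-1},\qquad
f=G_{OO}\Big(I+\frac{BB'}{|z-1/10|^2}\Big)G_{OO}^* .
$$

Since $\|G_{OO}\|\le4$, the difference $\|f_0-f_1\|_F$ is at most a constant times the sum of the Frobenius norms of the changes in $A_{OO}$ and $BB'$.

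The change in $A_{OO}$ involves only edges at sites $h_i$ with $|i|>r$, so it is $O\{(2/3)^r\}$. To compute $BB'$, call the east and north neighbours of $h_i$ *pair $i$*. They are also the south and west neighbours of $h_{i+1}$. The nonzero entries of $100BB'$ are

$$
y_i1_{\{h_i\in\mathcal H\}}+x_{i+1}1_{\{h_{i+1}\in\mathcal H\}}\ \text{ within pair }i,\qquad
\sqrt{x_iy_i}\,1_{\{h_i\in\mathcal H\}}\ \text{ between pairs }i-1\text{ and }i .
$$

Neither $x_iy_i$ nor $y_i+x_{i+1}$ depends on $\theta$; in particular $y_0+x_1=4$ for both values. So $BB'$ changes only at the two ends of $\mathcal H$, and there by $O\{(2/3)^r\}$. At an end that reaches the boundary of $D$ it does not change, because the outward weight was reset to zero. This proves the claim, including the case $r=\infty$.

We now choose $r$. If $p\le\log n/(8\sqrt n)$, then $\nu m\le2pm\le\frac12\log m$, and we take $r=\infty$. Otherwise let $r$ be the largest integer with $\nu(2r+1)\le\frac12\log m$. If $r<0$, then $n^{1/(14\nu)}\le e^{2/7}$, and the hypothesis on $T$ cannot hold for small $c$. So we may assume $r\ge0$. Since $r\ge\log m/(4\nu)-3/2$ and $\log(4/3)/4>1/14$, the bound in the claim is at most $1/10$ for small $c$.

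In either case, each line satisfies the hypothesis of the claim with probability at least $m^{-1/2}$, independently of the other lines. For large $m$ there are at least $m/5$ lines. So some line satisfies it with probability at least $1-e^{-\sqrt m/5}$.

Let the bits be independent fair coins, independent of $S$. Condition on $S$ and on the bits of all lines except the first such line. Any guess of the remaining bit is then wrong with probability at least $0.45$. The overall error probability is at least $1/3$ for large $m$, and so it is at least $1/3$ for some fixed choice of the bits.

In Design A the bit is the subregion of the centre, which proves (a). In Design B the product across the east edge of $h_0$ is $y_0/100\in\{0.020,0.025\}$. An estimate within $1/500$ determines the bit, which proves (b). $\square$

### Proof of Corollary 3

Apply Theorem 1 with $\delta=1/n$ and $\varepsilon=c\Delta$ to the set $W$ of sites at distance at least $m/8$ from the boundary. Here $\ell\le1+3\nu^{-1}\log n$, so (5) with large $C$ implies the hypotheses of the theorem. For $u=0$ the units cancel in (4). The error is then at most $\Delta/5$, so thresholding at $\Delta/2$ classifies every adjacent pair correctly. This proves (a).

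For (b), consider for each $s\in W_0+\mathcal U$ the sites $s+iu_+$ with $0\le i\le\lceil2\nu^{-1}\log n\rceil$. By (5) they lie in $W$. With probability at least $1-1/n$, every one of these segments contains a station.

For $\varepsilon<b$, (4) shows that $\hat\alpha_{u_+}(x)$ has the sign of $\kappa_x\kappa_{x+u_+}$. Since $\kappa=1$ at stations, the sign of $\kappa_s$ is the product of the signs of $\hat\alpha_{u_+}$ over the sites of the segment that precede its first station. It can therefore be computed from the data.

Put $\hat\kappa_s=\operatorname{sign}(\kappa_s)\,\hat\psi(s)^{1/2}$. Since $\psi\ge b$, the last assertion of Theorem 1 gives $\hat\kappa_s=\psi^{1/2}\kappa_s\{1+O(\varepsilon)\}$. Hence $\hat\alpha_u(s)\hat\kappa_{s+u}/\hat\kappa_s$ is within $C\varepsilon\le\Delta/5$ of $\alpha_u(s)$ for all $s\in W_0$ and $u\in\mathcal U$. Thresholding as in (a) completes the proof. $\square$

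## References

Akaike, H. (1974). Stochastic theory of minimal realization. *IEEE Transactions on Automatic Control*, 19:667–674.

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *The Annals of Statistics*, 43:1535–1567.

Belishev, M. I. (2007). Recent progress in the boundary control method. *Inverse Problems*, 23:R1–R67.

Blåsten, E., Isozaki, H., Lassas, M., and Lu, J. (2023). Gel'fand's inverse problem for the graph Laplacian. *Journal of Spectral Theory*, 13:1–45.

Burgarth, D. and Maruyama, K. (2009). Indirect Hamiltonian identification through a small gateway. *New Journal of Physics*, 11:103019.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42:488–499.

Cressie, N. and Wikle, C. K. (2011). *Statistics for Spatio-Temporal Data*. Wiley.

Curtis, B., Gan, L., Haddock, J., Lawrence, R., and Spiro, S. (2022). Zero forcing with random sets. arXiv:2208.12899.

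Dalle, G. and De Castro, Y. (2021). Minimax estimation of partially-observed vector autoregressions. arXiv:2106.09327.

Donnat, C., Klopp, O., and Tyagi, H. (2025). Joint learning of a network of linear dynamical systems via total variation penalization. arXiv:2511.18737.

Feige, U., Mirrokni, V. S., and Vondrák, J. (2011). Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40:1133–1153.

Geiger, P., Zhang, K., Gong, M., Janzing, D., and Schölkopf, B. (2015). Causal inference by identification of vector autoregressive processes with hidden components. *International Conference on Machine Learning*. arXiv:1411.3972.

Gesztesy, F. and Teschl, G. (1996). Commutation methods for Jacobi operators. *Journal of Differential Equations*, 128:252–299.

Gong, L. (2026). Identification and recovery of linear dynamics from partial trajectories. arXiv:2610.04455.

Hendrickx, J. M., Gevers, M., and Bazanella, A. S. (2019). Identifiability of dynamical networks with partial node measurements. *IEEE Transactions on Automatic Control*, 64:2240–2253.

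Jalali, A. and Sanghavi, S. (2012). Learning the dependence graph of time series with latent factors. *International Conference on Machine Learning*.

Karger, D. R. (1998). Random sampling and greedy sparsification for matroid optimization problems. *Mathematical Programming*, 82:41–81.

Krause, A., Singh, A., and Guestrin, C. (2008). Near-optimal sensor placements in Gaussian processes: Theory, efficient algorithms and empirical studies. *Journal of Machine Learning Research*, 9:235–284.

Ruwanpathirana, A. K., Tyagi, H., and Wang, S. G. W. (2026). Learning structured linear dynamical systems from missing observations. arXiv:2610.11869.

Salehkaleybar, S., Etesami, J., Kiyavash, N., and Zhang, K. (2018). Learning vector autoregressive models with latent processes. *AAAI Conference on Artificial Intelligence*. arXiv:1702.08575.

Tsiamis, A. and Pappas, G. J. (2021). Linear systems can be hard to learn. *IEEE Conference on Decision and Control*.

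van Waarde, H. J., Tesi, P., and Camlibel, M. K. (2018). Identifiability of undirected dynamical networks: A graph-theoretic approach. *IEEE Control Systems Letters*, 2:683–688.

Wikle, C. K., Berliner, L. M., and Cressie, N. (1998). Hierarchical Bayesian space-time models. *Environmental and Ecological Statistics*, 5:117–154.

Yan, Y., Huang, H.-C., and Genton, M. G. (2021). Vector autoregressive models with spatially structured coefficients for time series on a spatial grid. *Journal of Agricultural, Biological and Environmental Statistics*, 26:387–408. arXiv:2001.02250.
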